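# Generalization Bounds for Subspace Selection by a Single Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Maurer's generalization bound for subspace selection from equivalence constraints, and of its extension to classes of Hilbert-Schmidt operators, with the original constants. The estimation error is penalized by the squared distance to an arbitrary centre. Completing a square shows that one more example can be paid for by moving this centre, and the high probability bound follows by one induction on the sample size. The proof needs no ghost sample, Rademacher complexities, contraction inequality or bounded difference inequality.

## 1 Introduction

A representation of data can be learned from pairs of examples which are marked only as similar or dissimilar. If it separates the two kinds of pairs in the training sample, one would like to know that it will do so on future pairs.

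Maurer [10] proved such a guarantee for $d$-dimensional projections in a Hilbert space. He writes a squared distance as a linear functional of a rank-one operator, and then quotes a margin bound for linear classifiers (Koltchinskii and Panchenko [8], Bartlett and Mendelson [3]). All of the probabilistic work lies in the quoted bound. The simplest earlier proof of it that we know is the textbook one ([13], see also the recent [2]), which has four parts:

1. The bounded difference inequality [11] reduces the largest deviation to its mean.
2. Symmetrization with a second sample replaces this mean by a Rademacher average.
3. The contraction inequality, in the form of Meir and Zhang [12], removes the margin function.
4. A second moment computation bounds the remaining linear average.

Later work on metric learning also relies on Rademacher averages (e.g. [4]). More elaborate arguments give margin bounds with a better dependence on the empirical error [9], but do not aim at the constants considered here.

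Here we work with the deviation itself throughout. We subtract the penalty $\|v-u\|^2$ from the deviation of the weight vector $v$, maximize over the whole space, and bound the exponential moments of this maximum *for every centre $u$*. Only $u=0$ is needed in the end, but the statement for all $u$ can be proved directly by induction. The tools are the expansion of a square, convexity of the exponential, Markov's inequality and Hoeffding's lemma for a single random variable, whose short proof is included.

Several ideas come from earlier work. The passage to operators is Maurer's. Choosing a sign separately for each pair of hypotheses, as in Lemma 1 below, is the device of Meir and Zhang [12]. Strongly convex penalties are used to bound linear Rademacher averages by Kakade, Sridharan and Tewari [7]. Inductions on potential functions are familiar in online learning [5], as is the comparison of a non-convex loss with a change of linear perturbation ([1], [14]). What we add is the recursion in the centre of the penalty, which applies to the unsymmetrized deviation and to its exponential moments.

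Section 2 fixes the notation and section 3 states the bound for projections. Section 4 contains the induction. In section 5 a substitution gives the bound for general operators, and section 6 compares the argument with the usual one.

## 2 Equivalence constraints and risk functionals

As in [10], $H$ is a real Hilbert space with a countable orthonormal basis $(e_i)$, and the inputs lie in a set $\mathcal X\subset H$ of diameter at most 1. An *equivalence constraint* is a triplet $(x,x',r)\in\mathcal X^2\times\{-1,1\}$, where $r=1$ marks a similar pair and $r=-1$ a dissimilar one. Let $\rho$ be any probability distribution of such triplets, and let
$$S=((x_1,x_1',r_1),\dots,(x_m,x_m',r_m))\sim\rho^m .$$

A bounded operator $\Phi$ on $H$ and a threshold $c>0$ classify a pair by comparing $\|\Phi(x-x')\|$ with $c$. The associated risks are
$$R(\Phi,c,\rho)=\Pr_{(x,x',r)\sim\rho}\{r(c-\|\Phi(x-x')\|)\le0\},\qquad R(\Phi,\rho)=\inf_{c\in(0,1)}R(\Phi,c,\rho).$$
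For $\gamma>0$ put $f_\gamma(t)=\min\{1,\max\{0,1-t/\gamma\}\}$. The empirical margin error is
$$\hat R_\gamma(\Phi,c,S)=\frac1m\sum_{i=1}^m f_\gamma\left(r_i\left(c^2-\|\Phi(x_i-x_i')\|^2\right)\right).$$

## 3 The bound for subspace selection

The main result of [10] is the following.

**Theorem 1.** *Let $\gamma>0$ and $\delta\in(0,1]$. With probability greater than $1-\delta$ in $S\sim\rho^m$, all $d$-dimensional orthogonal projections $P$ on $H$ satisfy*
$$R(P,\rho)\le\inf_{c\in(0,1)}\hat R_\gamma(P,c,S)+\frac1{\sqrt m}\left(\frac{2(\sqrt d+1)}{\gamma}+\sqrt{\frac{\ln(1/\delta)}2}\right).$$

In our proof one half of the term $2(\sqrt d+1)/\gamma$ is the penalty on the projection and its threshold. The other half is the cost of moving the centre of the penalty $m$ times. We obtain the theorem as a special case of Theorem 3, the general version given in [10].

## 4 Penalized deviations

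All the probability we need is contained in the next statement.

**Theorem 2.** *Let $Z,Z_1,\dots,Z_m$ be independent, identically distributed random vectors in a separable real Hilbert space $K$, with $\sigma^2=\mathbb E\|Z\|^2<\infty$. Let $f:\mathbb R\to[0,1]$ be 1-Lipschitz and $\delta\in(0,1]$. With probability greater than $1-\delta$, all $v\in K$ satisfy*
$$\mathbb E f(\langle v,Z\rangle)\le\frac1m\sum_{i=1}^m f(\langle v,Z_i\rangle)+\frac{\|v\|^2}m+\sigma^2+\sqrt{\frac{\ln(1/\delta)}{2m}} .$$

Since $v$ and $Z$ can be rescaled without changing $\langle v,Z\rangle$, the two middle terms can be balanced. In our application both will be of order $1/\sqrt m$.

Write $g(v)=\mathbb E f(\langle v,Z\rangle)$. For $0\le n\le m$ and $u,v\in K$ define
$$D_n(v)=\sum_{i=1}^n\big(g(v)-f(\langle v,Z_i\rangle)\big),\qquad M_n(u)=\sup_{v\in K}\left(D_n(v)-\|v-u\|^2\right).$$
Then $M_0=0$ and $|M_n|\le n$.¹ We use $\mathbb E_n$ for integration in $Z_n$ alone, with the other variables held fixed.

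**Lemma 1.** *For $1\le n\le m$ and $u\in K$,*
$$\mathbb E_nM_n(u)\le\sigma^2+\mathbb E_n\,\frac{M_{n-1}(u+Z_n)+M_{n-1}(u-Z_n)}2 .$$

*Proof.* Let $A(v)=D_{n-1}(v)-\|v-u\|^2$, which does not involve $Z_n$. Splitting the supremum gives
$$2M_n(u)\le\sup_v\big(A(v)+2g(v)\big)+\sup_w\big(A(w)-2f(\langle w,Z_n\rangle)\big).$$
Since $g(v)=\mathbb E_nf(\langle v,Z_n\rangle)$ and $\sup\mathbb E_n\le\mathbb E_n\sup$, it follows that
$$2\,\mathbb E_nM_n(u)\le\mathbb E_n\sup_{v,w}\big[A(v)+A(w)+2f(\langle v,Z_n\rangle)-2f(\langle w,Z_n\rangle)\big].\tag{1}$$
Fix $v$, $w$ and $Z_n$. As $f$ is 1-Lipschitz, one of the two vectors $h=\pm Z_n$ satisfies $f(\langle v,Z_n\rangle)-f(\langle w,Z_n\rangle)\le\langle v-w,h\rangle$. Completing the squares, we bound the bracket in (1) by
$$\begin{aligned}
&A(v)+A(w)+2\langle v-w,h\rangle\\
&\quad=\left(D_{n-1}(v)-\|v-(u+h)\|^2\right)+\left(D_{n-1}(w)-\|w-(u-h)\|^2\right)+2\|h\|^2\\
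&\quad\le M_{n-1}(u+Z_n)+M_{n-1}(u-Z_n)+2\|Z_n\|^2 .
\end{aligned}$$
The last line holds for either sign of $h$ and does not depend on $v$ or $w$. Inserting it in (1) proves the lemma. □

We also recall Hoeffding's lemma [6]: if $Y$ takes values in an interval of length 1, then
$$\mathbb Ee^{\lambda Y}\le e^{\lambda\mathbb EY+\lambda^2/8}.\tag{2}$$
Indeed, $\varphi(\lambda)=\ln\mathbb Ee^{\lambda Y}$ has $\varphi(0)=0$ and $\varphi'(0)=\mathbb EY$. Its second derivative is the variance of $Y$ under the probability measure with density $e^{\lambda Y-\varphi(\lambda)}$. This variance is at most $1/4$, because $Y$ lies within $1/2$ of the midpoint of the interval. Taylor's formula gives (2).

*Proof of Theorem 2.* Fix $\lambda>0$ and set $\kappa=\lambda\sigma^2+\lambda^2/8$. We show by induction on $n$ that
$$\mathbb Ee^{\lambda M_n(u)}\le e^{n\kappa}\qquad\text{for every }u\in K.\tag{3}$$
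For $n=0$ both sides equal 1. Let $n\ge1$. If only $Z_n$ varies, then $M_n(u)$ stays in an interval of length 1, because $0\le f\le1$. By (2), Lemma 1 and the convexity of the exponential,
$$\mathbb E_ne^{\lambda M_n(u)}\le e^{\lambda\mathbb E_nM_n(u)+\lambda^2/8}\le e^{\kappa}\,\mathbb E_n\,\frac{e^{\lambda M_{n-1}(u+Z_n)}+e^{\lambda M_{n-1}(u-Z_n)}}2 .$$
Take expectations, and on the right integrate first in $Z_1,\dots,Z_{n-1}$ with $Z_n$ fixed. By independence, the induction hypothesis applies at the two centres $u\pm Z_n$. It bounds the result by $e^\kappa e^{(n-1)\kappa}$, which proves (3).

For $\delta<1$ take $t=\sqrt{m\ln(1/\delta)/2}$ and $\lambda=4t/m$.² Since $\mathbf 1_{\{s>0\}}<e^{\lambda s}$ for every real $s$, (3) gives
$$\Pr\{M_m(0)>m\sigma^2+t\}<e^{m\lambda^2/8-\lambda t}=\delta .$$
Outside this event $D_m(v)\le\|v\|^2+m\sigma^2+t$ for all $v$, and it remains to divide by $m$. □

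¹ Each supremum in this section is taken over a continuous function on a separable space, so it can be restricted to a fixed countable dense set. It is therefore jointly measurable in $u$ and the $Z_i$.

² For $\delta=1$, iteration of Lemma 1 gives $\mathbb EM_m(0)\le m\sigma^2$. Hence $M_m(0)\le m\sigma^2$ with positive probability, as required.

## 5 Operator-valued classifiers

Identify a Hilbert-Schmidt operator $T$ with its matrix $(\langle Te_j,e_i\rangle)_{i,j}\in\ell^2(\mathbb N^2)$, whose norm is $\|T\|_{HS}$. The operator norm satisfies $\|T\|_\infty\le\|T\|_{HS}$. For $y=\sum_i y_ie_i\in H$ let $Q_y$ be the matrix $(y_iy_j)_{i,j}$. Then for positive $T$
$$\|Q_y\|_{HS}=\|y\|^2,\qquad\langle T,Q_y\rangle_{HS}=\sum_{i,j}\langle Te_j,e_i\rangle y_iy_j=\langle Ty,y\rangle=\|T^{1/2}y\|^2.\tag{4}$$
These identities turn Theorem 2 into the general bound of [10].

**Theorem 3.** *Let $\mathcal T$ be a class of positive symmetric operators on $H$, and put $B=\sup_{T\in\mathcal T}\|T\|_{HS}$ and $C=\sup_{T\in\mathcal T}\|T\|_\infty$. Let $\gamma>0$ and $\delta\in(0,1]$. With probability greater than $1-\delta$ in $S\sim\rho^m$, all $T\in\mathcal T$ and $c\in(0,\sqrt C)$ satisfy*
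$$R(T^{1/2},c,\rho)\le\hat R_\gamma(T^{1/2},c,S)+\frac1{\sqrt m}\left(\frac{2(B+C)}\gamma+\sqrt{\frac{\ln(1/\delta)}2}\right).$$

A $d$-dimensional orthogonal projection is its own square root, and the class of these projections has $B=\sqrt d$ and $C=1$. Taking the infimum over $c$ on both sides therefore gives Theorem 1.

*Proof.* There is nothing to prove if $B=\infty$ or $C=0$, so assume $0<C\le B<\infty$. In $K=\ell^2(\mathbb N^2)\oplus\mathbb R$ define, with $a=\sqrt m/\gamma$ and $(x,x',r)\sim\rho$,
$$Z=\frac r{\gamma\sqrt a}\left(-\sqrt B\,Q_{x-x'},\ \sqrt C\right),\qquad v=\sqrt a\left(\frac T{\sqrt B},\ \frac{c^2}{\sqrt C}\right).$$
Form $Z_i$ in the same way from $(x_i,x_i',r_i)$. These random vectors do not depend on $T$ or $c$. By (4),
$$\langle v,Z\rangle=r\left(c^2-\|T^{1/2}(x-x')\|^2\right)/\gamma .$$
The function $f_1$ is nonnegative and equals 1 on $(-\infty,0]$, and $f_1(t/\gamma)=f_\gamma(t)$. Hence
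$$R(T^{1/2},c,\rho)\le\mathbb Ef_1(\langle v,Z\rangle),\qquad\hat R_\gamma(T^{1/2},c,S)=\frac1m\sum_{i=1}^mf_1(\langle v,Z_i\rangle).$$
From $\|T\|_{HS}\le B$, $c^2\le C$ and $\|x-x'\|\le1$ we get
$$\frac{\|v\|^2}m\le\frac{a(B+C)}m=\frac{B+C}{\gamma\sqrt m},\qquad\sigma^2\le\frac{B+C}{\gamma^2a}=\frac{B+C}{\gamma\sqrt m}.$$
Theorem 2 with $f=f_1$ now gives the claim. □

## 6 Remarks

The usual proof passes from the deviation to its mean, then to a process on two samples, then to a Rademacher process of losses, and finally to a linear Rademacher process. Written out in full, it has two inductions over the sample, one for concentration and one for contraction. The proof above has the one quantity $M_n(u)$ and the one induction (3).

The saving comes from the penalty. Over a fixed ball, the linear terms produced by the Lipschitz condition accumulate into a new random process, which then needs its own estimate. A quadratic penalty absorbs each linear term as it appears. What remains is the original problem with one example less and a different centre, so no intermediate process has to be introduced.

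The penalty also gives somewhat more than was asked. Theorem 2 holds for all $v\in K$, and in the proof of Theorem 3 the condition $\|T\|_{HS}\le B$ enters only in the last display. Take $B=\sqrt d$ and $C=1$, and retain the actual norm of $T$ in that display. On the same event which gives Theorem 1, every orthogonal projection $P$ of every finite rank $k$ then satisfies
$$R(P,\rho)\le\inf_{c\in(0,1)}\hat R_\gamma(P,c,S)+\frac1{\sqrt m}\left(\frac{k/\sqrt d+\sqrt d+2}\gamma+\sqrt{\frac{\ln(1/\delta)}2}\right).$$
Theorem 1 is the case $k=d$. With $d$ fixed in advance, the rank $k$ may thus be chosen after seeing the data, with no union bound.
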